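# Four Years of Presence-Only Data Separate Abundance from Sampling Effort Without Covariates, Unless the Link Is of Logistic Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presence-only records confound the abundance of a species with the effort of its observers. The usual remedies are an independent survey or correctly specified covariate models for both processes. We determine what temporal replication can achieve without either. Abundance and effort are each the product of an unknown annual level and an unknown spatial surface, and the link between effort and detection is also unknown. Suppose that the link is smooth, is linear at low effort and has diminishing returns, and that some site is never visited. We prove that four years with distinct effort levels determine the abundance map and its trend up to one constant, unless the link belongs to an explicit one-parameter family. Three years do not suffice for any such link. Among analytic links that tend to one, absolute abundance is determined as well, and the only exception is the logit, for which no number of years identifies the trend. For rapidly saturating links, including the probit and the complementary log-log, knowing which of two years had more effort replaces the unvisited site. Finally, with $n$ records and detection probabilities of order $\varepsilon\to0$, the two processes can be separated consistently if and only if $n\varepsilon^6\to\infty$.

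**Keywords:** Identifiability; Link function; Opportunistic data; Thinned Poisson point process.

## 1 Introduction

For many species, opportunistic records are the only evidence on where a population lives and whether it is growing. A rise in the number of records may reflect more individuals or more observers, and the same ambiguity affects differences between sites.

Following Warton and Shepherd (2010) and Dorazio (2014), such records are modeled as a Poisson point process with intensity $\lambda p$, where $\lambda$ is the ecological intensity and $p$ the observation probability. The factors can be separated by adding standardized data (Fithian et al. 2015, Giraud et al. 2016). With repeated visits to the same individuals, abundance can be identified from the dependence between visits (for example Huynh 2026). Otherwise, one specifies both factors as parametric functions of covariates (Sólymos et al. 2012, Dorazio 2014). This last approach has been criticized because its conclusions rest on functional forms that the data can hardly check (Hastie and Fithian 2013, Knape and Korner-Nievergelt 2015).

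Mottier et al. (2026) proposed temporal replication as a further source of information. They proved identifiability for a logit link with constant intensity and one thinning covariate. Their simulations showed that additional years improve estimation, especially when the annual thinning intercepts are partially pooled. However, their multi-year identifiability statement requires each single year to be identifiable already. They also noted that effort covariates are hard to construct, that unexplained spatial variation may belong to either process, and that the role of the link remains to be assessed. This leaves open whether replication can identify anything that a single year cannot.

We show that it can replace both sets of covariates and the knowledge of the link. The reason is that a rise in abundance multiplies records by the same factor everywhere, whereas a rise in effort has less effect where detection is already high. Section 2 defines the model. Section 3 finds the number of years needed and the links for which separation fails. Section 4 finds the number of records needed when detection is low.

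Related questions arise in other fields. Grossberg and Nayar (2003) studied the recovery of a camera's response curve from several exposures, which corresponds to observing $p$ without the unknown factor $\lambda$. Zhang and Hyvärinen (2009) classified the non-identifiable post-nonlinear causal models, among which are distributions of logistic type, by differentiating a functional equation in two continuous variables. That method is unavailable with finitely many years. The logit is also exceptional in binary panel models, where it is the favorable case (Chamberlain 2010). Our proofs use Rolle's theorem, as do Mottier et al. (2026), and standard iteration arguments for functional equations (Kuczma et al. 1990).

## 2 Model

### 2.1 Spatio-temporal thinned Poisson point process

Let $D\subset\mathbb R^2$ be compact, connected and equal to the closure of its interior. In each year $t\in\{1,\dots,T\}$ we observe an independent Poisson point process with intensity $\mu_t=\lambda_tp_t$, where
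$$\lambda_t(s)=B_t\,\lambda(s),\qquad p_t(s)=G\big(A_t\,z(s)\big).\tag{1}$$
All of the following are unknown:

- the annual abundance levels $B_t>0$ and effort levels $A_t>0$;
- the ecological surface $\lambda$, which is continuous and positive;
- the effort surface $z$, which is continuous, nonnegative and nonconstant;
- the detection curve $G:[0,\infty)\to[0,1]$.

The inverse link function is $v\mapsto G(e^v)$. The two surfaces may depend on each other in any way. The model of Mottier et al. (2026) with time-constant covariates is the case where $G(x)=x/(1+x)$ and $\log\lambda$, $\log z$ are linear in those covariates.

Write $z_{\max}=\max z$ and $D_+=\{z>0\}$. Statements about $\lambda_t$ concern the sampled region $D_+$. Two models are *equivalent* if their records have the same law, that is, if $\mu_t=\tilde\mu_t$ on $D$ for all $t$. A tilde always marks the second model.

### 2.2 Detection curves

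We call $G$ *regular* if it is $C^\infty$ on $[0,\infty)$, $G(0)=0$, $G'>0$, and its elasticity $E(x)=xG'(x)/G(x)$ satisfies $E'<0$ on $[0,\infty)$. Detection is then proportional to effort when effort is low, and each doubling of effort brings a smaller relative gain.

Examples are the logit $x/(1+x)$, the complementary log-log $1-e^{-x}$, and the curves $1-(1+x)^{-k}$, $k>0$, of Aranda-Ordaz (1981). The probit is not regular and is treated in Section 3.4.

For a regular curve we choose the unit of effort so that $E'(0)=-1$, and write
$$G(x)=G'(0)\,x\,e^{H(x)},\qquad H(0)=0,\quad H'(0)=-1.$$
Then $E=1+xH'$, so $H$ is smooth and strictly decreasing. Moreover, for $0<A<A'$,
$$x\mapsto H(Ax)-H(A'x)\ \text{ has a positive derivative on }[0,\infty).\tag{2}$$
Indeed, this derivative equals $\{E(Ax)-E(A'x)\}/x$ for $x>0$, and $A'-A$ at $0$.

## 3 Structural identifiability

### 3.1 Links of logistic type confound trend and effort

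For $c\in\mathbb R$, define on $\{x:1+cx>0\}$ the decreasing function
$$R_c(x)=-c^{-1}\log(1+cx),\qquad R_0(x)=-x.$$
We say that $G$ is *of logistic type* on an interval if, for some $c$, $R_c$ is defined and equal to $H$ there. The logit corresponds to $c=1$.

Put $\varphi_0(x)=x/(1-c\delta x)$. Since
$$1+cAx=(1-c\delta x)\{1+c(A+\delta)\varphi_0(x)\},$$
we have
$$R_c(Ax)-R_c\big((A+\delta)\varphi_0(x)\big)=R_c(-\delta x).\tag{3}$$
The right side does not depend on $A$.

Suppose that $H=R_c$ on $[0,x_0]$ with $x_0>z_{\max}\max_tA_t$. For every small $\delta$, the same curve $G$ with
$$\tilde A_t=A_t+\delta,\quad \tilde B_t=\frac{A_tB_t}{A_t+\delta},\quad \tilde z=\frac{z}{1-c\delta z},\quad \tilde\lambda=\lambda\,(1-c\delta z)\,e^{R_c(-\delta z)}\tag{4}$$
then gives an equivalent model, whatever the number of years.

For example, take the logit link, a constant population and efforts $A=(1,2,3,4)$. The choice $\delta=-0.8$ gives an equivalent logit model in which the population falls by 75%.

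### 3.2 Four years suffice for all other regular links

Our main result is that ambiguity beyond a constant factor arises only for curves of logistic type. The competing model may have a different curve.

**Theorem 1.** *Consider two equivalent models with regular curves. Suppose that $z$ vanishes somewhere in $D$ and that the $A_t$ take at least four distinct values. Let $A^\circ$ be the second largest of these values, and let $c=H''(0)$. Then one of the following holds.*

*(i) There is a constant $K>0$ such that $\tilde p_t=Kp_t$ and $\tilde\lambda_t=\lambda_t/K$ on $D_+$ for all $t$.*

*(ii) $H=R_c$ on $[0,A^\circ z_{\max}]$ and $\tilde H=R_c$ on $[0,\tilde A^\circ\tilde z_{\max}]$.*

*In both cases, after multiplying all $\tilde A_t$ and dividing $\tilde z$ by one constant, we have $\tilde A_t=A_t+\delta$ and $\tilde z=z/(1-c\delta z)$, with $\delta=0$ in (i) and $\delta\ne0$ in (ii).*

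The location of the unvisited site need not be known. We use two elementary facts. A function is called *flat* if it is $O(x^n)$ at $0$ for every $n$.

**Lemma 2.** *(a) Suppose that $d_t+m_t\psi=\gamma$ on a compact interval for all $t$, where the $m_t$ are continuous and $m_1-m_2$ has no zero. Then $|\psi|$, $|\gamma|$ and all $|d_t|$ are bounded pointwise by $C(|d_1|+|d_2|)$.*

*(b) If $M\ge0$ is flat and $M(y)\le CM(qy)$ on $[0,r]$, with $0<q<1$, then $M=0$ on $[0,r]$.*

*Proof.* For (a), solve the equations $t=1,2$ for $\psi$ and $\gamma$. For (b), choose $n$ with $Cq^n<1$. Then $M(y)\le C^jM(q^jy)=O((Cq^n)^j)\to0$. ∎

*Proof of Theorem 1.*

*Step 1: reduction to a functional equation.* The surfaces $z$ and $\tilde z$ have the same zeros, namely those of $\mu_t$. On $D_+$, taking logarithms in $\mu_t=\tilde\mu_t$ shows that
$$H(A_tz(s))-\tilde H(\tilde A_t\tilde z(s))$$
is the sum of a constant $k_t$ and a function of $s$ alone. Since $D$ is connected, some zero of $z$ is a limit of points of $D_+$. Passing to this limit shows that all $k_t$ are equal. The displayed expression is therefore independent of $t$ on all of $D$.

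By (2), the two models rank the years by effort in the same way. Relabel the years so that $A_1<A_2<A_3<A_4$ are the four largest distinct levels. The identity
$$H(A_1z)-H(A_2z)=\tilde H(\tilde A_1\tilde z)-\tilde H(\tilde A_2\tilde z)$$
and (2) give $\tilde z=\varphi(z)$, where $\varphi$ is smooth on $z(D)=[0,z_{\max}]$, $\varphi(0)=0$ and $\varphi'>0$. Rescale $\tilde z$ and the $\tilde A_t$ so that $\varphi'(0)=1$. For some smooth $g$ and all $t$,
$$H(A_tx)-\tilde H(\tilde A_t\varphi(x))=g(x),\qquad 0\le x\le z_{\max}.\tag{5}$$

Differentiating at $0$ gives $\tilde A_t=A_t+\delta$, with $\delta=g'(0)$. Differentiating twice gives
$$cA_t^2-\tilde H''(0)(A_t+\delta)^2+\varphi''(0)(A_t+\delta)-g''(0)=0.$$
A polynomial of degree at most two with four roots is zero. Hence $\tilde H''(0)=c$.

*Step 2: the case $\delta=0$.* Put $f=H-\tilde H$ and $\psi(x)=\varphi(x)-x$. Equation (5) becomes
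$$f(A_tx)+m_t(x)\psi(x)=g(x),\qquad m_t(x)=-A_t\int_0^1\tilde H'\big(A_t(x+\theta\psi(x))\big)\,d\theta.$$
Here $m_t(0)=A_t$, and $m_1<m_2$ on $[0,z_{\max}]$ by (2).

We know that $f=O(x^3)$. If $f=O(x^n)$ with $n\ge3$, then $\psi$ and $g$ are $O(x^n)$ by Lemma 2(a). The Taylor coefficients of order $n$ satisfy $f_nA_t^n+\psi_nA_t=g_n$ for $t=1,2,3$. Strict convexity of $A^n$ forces $f_n=0$. By induction, $f$ is flat.

Let $M(y)=\sup_{[0,y]}|f|$. Lemma 2(a) for $t=3$ gives $M(y)\le CM(yA_2/A_3)$ when $y\le A_3z_{\max}$. Thus $f=0$ on $[0,A_3z_{\max}]$. It follows that $\psi=g=0$, and then that $f(A_tx)=0$ for every $t$. This proves (i), with $K=\tilde G'(0)/G'(0)$.

*Step 3: if $\delta\ne0$, both curves have the Taylor series of $R_c$.* The conclusion is symmetric in the two models, so assume $\delta>0$. Write $R=R_c$, and near $0$ put
$$f=H-R,\qquad \tilde f=\tilde H-R,\qquad \psi=\varphi-\varphi_0,\qquad \gamma(x)=g(x)-R(-\delta x).$$
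Subtracting (3) from (5) gives $d_t+m_t\psi=\gamma$, where now
$$d_t(x)=f(A_tx)-\tilde f(\tilde A_t\varphi(x)),\qquad m_t=-\tilde A_t\int_0^1R'\big(\tilde A_t(\varphi_0+\theta\psi)\big)\,d\theta.$$
Since $m_t(0)=A_t+\delta$, Lemma 2(a) applies near $0$.

By Step 1, $f$ and $\tilde f$ are $O(x^3)$. Suppose that they are $O(x^n)$ with $n\ge3$. Then so are $\psi$ and $\gamma$, and the polynomial
$$f_nA^n-\tilde f_n(A+\delta)^n+\psi_n(A+\delta)-\gamma_n$$
vanishes at $A_1,\dots,A_4$. By Rolle's theorem its second derivative has two positive zeros. At both of them,
$$f_n=\tilde f_n\,(1+\delta/A)^{n-2}.$$
The last factor is strictly decreasing in $A$, so $f_n=\tilde f_n=0$. Hence $f$ and $\tilde f$ are flat.

*Step 4: the flat remainders vanish near $0$.* Since $\delta>0$, we can choose $\omega$ and then $q$ with
$$\frac{\tilde A_4}{A_4}<\omega<\frac{\tilde A_3}{A_3},\qquad \max\Big\{\frac{A_2}{A_4},\ \frac{\tilde A_4}{\omega A_4},\ \frac{\omega A_3}{\tilde A_3},\ \frac{\tilde A_2}{\tilde A_3}\Big\}<q<1.$$
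Let $M(y)$ be the larger of $\sup_{[0,y]}|f|$ and $\sup_{[0,\omega y]}|\tilde f|$. For small $y$, Lemma 2(a) with $t=4$ and with $t=3$ gives
$$|f(y)|\le|\tilde f(\tilde A_4\varphi(x))|+C\{|d_1(x)|+|d_2(x)|\}\quad\text{at }x=y/A_4,$$
$$|\tilde f(\omega y)|\le|f(A_3x)|+C\{|d_1(x)|+|d_2(x)|\}\quad\text{at }x=\varphi^{-1}(\omega y/\tilde A_3).$$
Recall that $\varphi(x)/x\to1$. For small $y$, every argument of $f$ on the right sides is therefore at most $qy$, and every argument of $\tilde f$ is at most $q\omega y$. As $M$ is nondecreasing, $M(y)\le C'M(qy)$. Lemma 2(b) gives $H=\tilde H=R$ near $0$.

*Step 5: propagation.* Below, an equality with $R$ includes the assertion that $R$ is defined. Such equalities pass to limits, because $R$ is unbounded at a finite endpoint of its domain whereas $H$ and $\tilde H$ are continuous.

Call $x\in[0,z_{\max}]$ *good* if $H=R$ on $[0,A_2x]$ and $\tilde H=R$ on $[0,\tilde A_2\varphi(x)]$. For good $x$, the difference of the equations (5) for $t=1,2$ simplifies to $\varphi(x)(1-c\delta x)=x$. Thus $1-c\delta x>0$, $\varphi(x)=\varphi_0(x)$ and $g(x)=R(-\delta x)$. By (3) and (5), for good $x$ and every $t$,
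$$H(A_tx)=R(A_tx)\iff\tilde H(\tilde A_t\varphi(x))=R(\tilde A_t\varphi(x)).\tag{6}$$

Let $\zeta$ be the largest $x\le z_{\max}$ such that $H=R$ on $[0,A_3x]$ and $\tilde H=R$ on $[0,\tilde A_3\varphi(x)]$. Step 4 gives $\zeta>0$. Suppose that $\zeta<z_{\max}$. Then all $x$ up to some point beyond $\zeta$ are good.

Define $x_*<\zeta$ by $\tilde A_4\varphi(x_*)=\tilde A_3\varphi(\zeta)$. Applying (6) with $t=4$ gives $H=R$ on $[0,A_4x_*]$. Moreover, by (5),
$$H(A_4x_*)-H(A_3\zeta)=R(-\delta x_*)-R(-\delta\zeta)<0,$$
so $A_4x_*>A_3\zeta$. Thus $H=R$ beyond $A_3\zeta$. Applying (6) with $t=3$ now gives $\tilde H=R$ beyond $\tilde A_3\varphi(\zeta)$, which contradicts the definition of $\zeta$.

Hence $\zeta=z_{\max}$. This proves (ii) and $\varphi=\varphi_0$. ∎

The constant $K$ reflects the possibility that a fixed fraction of individuals can never be recorded. Excluding that possibility gives a complete answer for analytic curves.

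**Corollary 3.** *Restrict the model to regular curves that are real-analytic on $(0,\infty)$ and tend to $1$ at infinity. Suppose that $z$ vanishes somewhere and that the $A_t$ take at least four values.*

*If $G$ is not the logit curve, then $G$, the probabilities $p_t$ and the absolute intensities $\lambda_t$ on $D_+$ are identifiable.*

*If $G$ is the logit curve, the intensities on $D_+$ compatible with the law of the records are exactly*
$$\tilde\lambda_t=\frac{A_t}{A_t+\delta}\,\lambda_t,\qquad -\min_tA_t<\delta<1/z_{\max}.\tag{7}$$

*Proof.* In case (i) of Theorem 1, $\tilde G=KG$ on an interval, hence everywhere. The limit at infinity gives $K=1$.

In case (ii), the identity $(1+cx)H'(x)=-1$ extends to $(0,\infty)$. Hence $c\ge0$ and $G(x)=G'(0)xe^{R_c(x)}$ everywhere. This tends to $1$ only if $c=1$ and $G'(0)=1$. The same holds for $\tilde G$, so $\tilde p_t=p_t(A_t+\delta)/A_t$. The bounds on $\delta$ express that $\tilde A_t>0$ and that $\tilde z$ is finite and nonnegative. Every such $\delta$ is attained by (4). ∎

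Under the logit link, the spatial pattern is therefore identified, but the abundance in the least sampled year has no upper bound.

### 3.3 Three years do not suffice

The number four in Theorem 1 cannot be lowered for any regular curve.

**Theorem 4.** *Take any model with a regular curve in which the $A_t$ take two or three distinct values. For every sufficiently small $\delta$, there is an equivalent model with a regular curve, $\tilde A_t=A_t+\delta$ and $\tilde B_t=A_tB_t/(A_t+\delta)$. In particular, the trend is not identifiable.*

The competing curve is constructed in Appendix A.

### 3.4 Rapidly saturating links need no unvisited site

Put $h(v)=\log G(e^v)$. We call $G$ *rapidly saturating* if $G(0)=0$, $h$ is real-analytic on $\mathbb R$, $h''<0$, $h(+\infty)=0$, and
$$\frac{-h''(v)}{h'(v)\log v}\to\infty\qquad(v\to+\infty).$$
Regularity is not required, and we no longer fix the unit of effort. The ratio $-h''/h'$ is asymptotic to $v$ for the probit and to $e^v$ for the complementary log-log, so both qualify. For the logit it tends to $1$.

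**Theorem 5.** *Consider two equivalent models with rapidly saturating curves. Suppose that the $A_t$ take at least four distinct values, and that some pair of years has $A_t<A_{t'}$ and $\tilde A_t<\tilde A_{t'}$. Then $\tilde p_t=p_t$ and $\tilde\lambda_t=\lambda_t$ on $D_+$ for all $t$.*

The effort surface may vary over an arbitrarily short range.

*Proof.* The function $h$ is an increasing bijection from $\mathbb R$ to $(-\infty,0)$. Integrating $h''/h'$, and then using $-h(v)=\int_v^\infty h'$, gives for every $a>0$
$$\frac{h'(v+a)}{h'(v)}\le v^{-3}\ \text{ for large }v,\qquad \frac{h(v+a)}{h(v)}\to0.\tag{8}$$
The same holds for $\tilde h$. Put $a_t=\log A_t$.

*Step 1: continuation to high effort.* On $D_+$, the difference $h(a_t+\log z)-\tilde h(\tilde a_t+\log\tilde z)$ is a constant $k_t$ plus a function of $s$. For the pair of years in the statement, let $F(u)=h(u+a_{t'})-h(u+a_t)$, and define $\tilde F$ likewise. Both are analytic, have negative derivatives and tend to $0$ at $+\infty$. Therefore $\log\tilde z=\varphi(\log z)$, where
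$$\varphi(u)=\tilde F^{-1}\big(F(u)-k_{t'}+k_t\big).$$
This formula defines an analytic function with $\varphi'>0$ on a maximal open interval $I$. The values of $\log z$ fill a nondegenerate subinterval of $I$. By analytic continuation, for all $t$,
$$h(u+a_t)-\tilde h(\varphi(u)+\tilde a_t)=k_t+g(u),\qquad u\in I,\tag{9}$$
with $g$ analytic.

Differentiating differences of these equations shows that the two models rank all years alike. Label four years so that $a_1<a_2<a_3<a_4$. The same differentiation gives $r(u)=\tilde r(\varphi(u))$, where
$$r(u)=\frac{h'(u+a_2)-h'(u+a_3)}{h'(u+a_1)-h'(u+a_2)}.$$
The functions $r$ and $\tilde r$ are continuous and positive on $\mathbb R$, and tend to $0$ at $+\infty$ by (8).

At the upper end of $I$, maximality forces $u\to\infty$ or $\varphi(u)\to\infty$. The identity $r=\tilde r\circ\varphi$ then forces both. Taking this limit in (9) shows that the $k_t$ are equal, and we absorb them into $g$. It remains to prove that $g=0$.

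*Step 2: the errors of successive years have different sizes.* Let $\chi=\tilde h^{-1}\circ h$ and
$$e_t(u)=\chi(u+a_t)-\varphi(u)-\tilde a_t.$$
For $t\le3$, subtract equation (9) for year 4 from that for year $t$. By (8),
$$\frac{\tilde h(\varphi(u)+\tilde a_t+e_t(u))}{\tilde h(\varphi(u)+\tilde a_t)}=\frac{h(u+a_t)}{\tilde h(\varphi(u)+\tilde a_t)}\to1.$$
Using (8) again, $e_t(u)\to0$.

Put $\alpha=a_2-a_1$ and $\beta=a_3-a_2$. Then $\chi(v+\alpha)-\chi(v)\to\tilde a_2-\tilde a_1>0$, so $\chi$ and $\varphi$ grow at least linearly. By the mean value theorem, $g=e_t\,\tilde h'(\xi_t)$ with $\xi_t=\varphi+\tilde a_t+o(1)$, for $t\le3$. Hence (8) gives, for large $u$,
$$|e_1(u)|\le|e_2(u)|\le u^{-2}|e_3(u)|.$$
Set $P=e_2-e_1$ and $Q=e_3-e_2$. For large $u$ we obtain $|e_3|\le2|Q|$ and $|P|\le4u^{-2}|Q|$.

*Step 3: the errors vanish.* The function $\varphi$ cancels from $P$ and $Q$. Writing both in terms of $\chi$ gives the exact identity
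$$Q(u-\alpha)=Q(u)+P(u)-P(u+\beta).$$
Thus $M(u)=\sup_{v\ge u}|Q(v)|$ satisfies $M(u-\alpha)\le(1+8u^{-2})M(u)$ for large $u$. The product of these factors along an arithmetic progression converges, and $M(u)\to0$. Hence $M(u)=0$ for large $u$.

So $e_3$ and $g$ vanish for large $u$. By analyticity $g=0$ on $I$, and (9) gives $\tilde p_t=p_t$ for every $t$. ∎

## 4 Practical identifiability

We now ask how many records are needed when detection is uniformly low. Fix $T\ge4$ years and $J\ge4$ raster cells, with effort constant within each cell. No unvisited site or analyticity is assumed.

The counts $Y_{tj}$ are independent Poisson variables with means
$$m_{tj}=n\,B_t\Lambda_j\,A_tz_j\,e^{H(\varepsilon A_tz_j)}.$$
This is (1) with effort $\varepsilon A_tz_j$ and expected abundance proportional to $nB_t\Lambda_j/\varepsilon$. Detection probabilities have order $\varepsilon$ and counts have order $n$. The target $\tau$ is the vector of all $\log(B_t/B_1)$ and $\log(\Lambda_j/\Lambda_1)$.

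Departure from the logistic type is measured by
$$\Delta=H'''(0)+2H''(0)^2.$$
It is $0$ for every $R_c$ and $2/9$ for the complementary log-log. Let $\Theta_L$ be the set of parameters such that:

- all $A_t,B_t,z_j,\Lambda_j$ lie in $[1/L,L]$;
- $A_1,\dots,A_4$ are at least $1/L$ apart, in unknown order, and so are $z_1,\dots,z_4$;
- the curve is regular, the first four derivatives of $H$ are bounded by $L$ on $[0,1]$, and $|\Delta|\ge1/L$.

We take $L$ large enough that these inequalities can all hold strictly.

**Theorem 6.** *There are $C,\varepsilon_0>0$, depending only on $L,T,J$, such that for $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\frac1C\min\Big\{1,\frac1{\sqrt{n\varepsilon^6}}\Big\}\ \le\ \inf_{\hat\tau}\sup_{\Theta_L}\mathbb E\|\hat\tau-\tau\|_\infty\ \le\ C\Big(\varepsilon+\frac1{\sqrt{n\varepsilon^6}}\Big).$$
*As $\varepsilon\to0$, uniformly consistent estimation is therefore possible if and only if $n\varepsilon^6\to\infty$. The upper bound is attained by a closed-form estimator that uses neither $G$ nor $\varepsilon$. The lower bound holds even when $G$ is known.*

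The exponent arises because nuisance parameters absorb the first two Taylor terms of $H$. Berchenko (2026) studies this general mechanism in depletion experiments.

*Proof of the upper bound.* All $O(\cdot)$ terms are uniform over $\Theta_L$. For an array $X$, write
$$\nabla X_{ij}=X_{i+1,j+1}-X_{i+1,j}-X_{i,j+1}+X_{ij}.$$
Let $\ell_{tj}=\log m_{tj}$ and $W_{ij}=-\nabla\ell_{ij}$ for $i,j\le3$. For $i,j\le2$ define
$$U_{ij}=W_{ij}+W_{i+1,j}+W_{i,j+1}+W_{i+1,j+1},\qquad V_{ij}=\nabla(\log|W|)_{ij},$$
$$Q_{ij}=\frac{V_{ij}}{U_{ij}}+\frac16\Big(\frac{V_{ij}}{U_{ij}}\Big)^2\nabla W_{ij}.$$

Put $c=H''(0)$ and $d=H'''(0)$. Let
$$a_i=\frac{A_i+A_{i+1}}2,\qquad a_i^*=\frac{A_i^2+A_iA_{i+1}+A_{i+1}^2}3,$$
$$\bar A_i=\frac{A_i+A_{i+1}+A_{i+2}}3,\qquad e_i=\frac{A_i-2A_{i+1}+A_{i+2}}{12}.$$
Let $b_j,b_j^*,\bar z_j,f_j$ be the same expressions in the $z_j$. Taylor's formula gives
$$W_{ij}=\varepsilon(A_{i+1}-A_i)(z_{j+1}-z_j)\big\{1-2c\varepsilon a_ib_j-\tfrac32d\varepsilon^2a_i^*b_j^*+O(\varepsilon^3)\big\}.$$
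The increments in $i$ of $a_i$, $a_i^*$ and $a_i^2$ are $A_{i+2}-A_i$ times $\frac12$, $\bar A_i$ and $\bar A_i-e_i$, respectively. With $\pi_{ij}=(A_{i+2}-A_i)(z_{j+2}-z_j)$, we get
$$V_{ij}=-\varepsilon\pi_{ij}\big\{\tfrac c2+\tfrac32d\varepsilon\bar A_i\bar z_j+2c^2\varepsilon(\bar A_i-e_i)(\bar z_j-f_j)+O(\varepsilon^2)\big\},$$
$$U_{ij}=\varepsilon\pi_{ij}\big\{1-2c\varepsilon(\bar A_i+2e_i)(\bar z_j+2f_j)+O(\varepsilon^2)\big\}.$$
Therefore
$$V_{ij}/U_{ij}=-\tfrac c2-\tfrac32\varepsilon\Delta\bar A_i\bar z_j-6c^2\varepsilon e_if_j+O(\varepsilon^2).$$
Since $\nabla W_{ij}=144\,\varepsilon e_if_j+O(\varepsilon^2)$, the correction in $Q$ cancels the third term:
$$Q_{ij}=-\tfrac c2-\tfrac32\,\varepsilon\Delta\,\bar A_i\bar z_j+O(\varepsilon^2).\tag{10}$$

Next,
$$r_t:=\frac{\ell_{t2}-\ell_{t1}-\ell_{12}+\ell_{11}}{\ell_{42}-\ell_{41}-\ell_{12}+\ell_{11}}=\frac{A_t-A_1}{A_4-A_1}+O(\varepsilon).$$
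By (10), $|\nabla Q_{11}|$ has exact order $\varepsilon$. Using $\bar A_2-\bar A_1=(A_4-A_1)/3$, we find
$$\alpha_t:=r_t-\frac{r_2+r_3}3+\frac{Q_{12}-Q_{11}}{3\nabla Q_{11}}=\frac{A_t}{A_4-A_1}+O(\varepsilon).$$
Consequently,
$$\ell_{t1}-\ell_{11}-\log(\alpha_t/\alpha_1)=\log(B_t/B_1)+O(\varepsilon).\tag{11}$$
Exchanging years and cells gives the corresponding formula for $\log(\Lambda_j/\Lambda_1)$.

Define $\hat\tau$ by substituting $\log Y$ for $\ell$ in these formulas. Truncate each coordinate to $[-2\log L,2\log L]$, and set it to $0$ when it is undefined.

Let $\eta=\max|\log Y_{tj}-\ell_{tj}|$. When $\eta/\varepsilon^3$ is below a small constant, the substitution changes $W$ and $U$ by $O(\eta)$, $V$ and $r_t$ by $O(\eta/\varepsilon)$, $Q$ by $O(\eta/\varepsilon^2)$, and the left side of (11) by $O(\eta/\varepsilon^3)$. Otherwise the truncation bounds the error. In all cases,
$$\|\hat\tau-\tau\|_\infty\le C\{\varepsilon+\varepsilon^{-3}\min(1,\eta)\}.$$
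Finally, $\min(1,\eta)\le2\max|Y_{tj}/m_{tj}-1|$, whose expectation is $O(n^{-1/2})$. ∎

*Proof of the lower bound.* Fix a parameter at which the inequalities defining $\Theta_L$ are strict. Keep its curve, and apply (4) with $c=H''(0)$ and with $\varepsilon z_j$ and $\Lambda_j$ in place of $z$ and $\lambda$. For small $\delta>0$ the new parameter lies in $\Theta_L$, and $\log(B_2/B_1)$ changes by at least $\delta/C$.

The function $f=H-R_c$ satisfies $f'(x)=O(x^2)$. By (3),
$$\log(\tilde m_{tj}/m_{tj})=f(\varepsilon\tilde A_t\tilde z_j)-f(\varepsilon A_tz_j)=O(\delta\varepsilon^3).$$
The Kullback–Leibler divergence between the two laws is thus $O(n\delta^2\varepsilon^6)$.

Take $\delta$ to be a small multiple of $\min\{1,(n\varepsilon^6)^{-1/2}\}$. By Pinsker's inequality, the total variation distance is at most $1/2$. The two risks of any estimator then sum to at least $\frac12\|\tau-\tilde\tau\|_\infty$, by Le Cam's two-point argument (Tsybakov 2009, Chapter 2). ∎

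## 5 Discussion

Temporal replication identifies quantities that no single year can. With free ecological and effort surfaces, one year cannot attribute any spatial pattern to either process. Under the conditions of Theorem 1 or Theorem 5, four years can, and they also separate the population trend from the trend in effort.

The customary logit link is the one for which this information is lost in Corollary 3. This agrees with the identifiability result of Mottier et al. (2026), because the transformation (4) destroys the linearity of $\log z$ in a known covariate. It shows that an estimated trend in a logit model of the form (1) rests on that linearity or on assumptions about the intercepts. When $z$ is free, the likelihood is constant along (7), so partial pooling selects $\delta$ through the assumed distributions alone. Fitting another link does not cure the problem if the true link is logistic.

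The information is also costly. At the threshold of Theorem 6, halving the detection probability multiplies the required number of records by 64. Replication without covariates is therefore most promising when some sites are searched intensively and effort differs substantially between years.

The results have three limits. First, model (1) keeps the shapes of both surfaces fixed over the years used. It excludes a moving invasion front, and also the time-varying thinning covariate simulated by Mottier et al. (2026). This assumption has a testable consequence: by (2), the ratio maps $\mu_t/\mu_{t'}$ must all be monotone functions of a single surface. Second, the identification of absolute abundance in Corollary 3 and Theorem 5 uses analytic continuation of the curve, and we prove no estimation rate for it. Theorems 1 and 6 need no such extrapolation. Third, we do not know whether the unvisited site can be dropped from Corollary 3 for analytic curves that saturate slowly.

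## Appendix A. Proof of Theorem 4

We solve a functional equation to finite order and then remove the remainder by contraction, as in the parameterization method for invariant manifolds (Cabré et al. 2003).

Adding a fictitious year if necessary, let the levels be $A_1<A_2<A_3$. Put $Y=2A_3z_{\max}$ and $F(x)=H(A_1x)-H(A_2x)$. By (2), there is a smooth $\Psi$ with
$$H(A_2x)-H(A_3x)=\Psi(F(x)),\qquad 0\le x\le2z_{\max}.$$
Extend $\Psi$ to a compactly supported $C^\infty$ function on $\mathbb R$. We have $\Psi(0)=0$ and $\Psi'(0)=\rho:=(A_3-A_2)/(A_2-A_1)$.

For $\delta$ in a small compact neighborhood of $0$, put $\tilde A_t=A_t+\delta$ and $q_i=\tilde A_i/\tilde A_3$. Then $0<q_1<q_2\le q$ for a fixed $q<1$. We seek a fixed point on $[0,Y]$ of
$$(Sk)(y)=k(q_2y)-\Psi\big(k(q_1y)-k(q_2y)\big).$$
Choose $N\ge3$ such that $(1+2\sup|\Psi'|)\,q^N\le\frac12$.

*Approximate solution.* If $k(0)=0$, the Taylor coefficient of order $n$ of $Sk$ is $\sigma_nk_n$ plus a polynomial in $q_1,q_2,k_1,\dots,k_{n-1}$, where
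$$\sigma_n=(1+\rho)q_2^n-\rho q_1^n.$$
Since $\rho=(1-q_2)/(q_2-q_1)$, the number $\sigma_n$ is the value at $1$ of the line that meets $x^n$ at $q_1$ and $q_2$. Hence $\sigma_1=1$, and $\sigma_n<1$ for $n\ge2$. There is therefore a unique polynomial $P(y)=-y+\cdots$ of degree less than $N$ with $SP-P=O(y^N)$. Its coefficients are continuous in $\delta$.

*Exact solution.* Let $u_j=S^jP-P$ and
$$\|u\|_m=\sup_{0<y\le Y}\frac{|u^{(m)}(y)|}{y^{\max(N-m,0)}}.$$
The choice of $N$ gives $\|Sk-S\hat k\|_0\le\frac12\|k-\hat k\|_0$. Thus $\|u_j\|_0$ is bounded, and $S^jP$ converges to a fixed point $H_\delta$, uniformly in $(\delta,y)$.

Suppose that $\|u_j\|_i$ is bounded in $j$ and $\delta$ for all $i<m$. Differentiate $m$ times the identity
$$u_{j+1}=\{S(P+u_j)-SP\}+\{SP-P\}.$$
The terms containing $u_j^{(m)}$ contribute to $\|u_{j+1}\|_m$ at most
$$(1+2\sup|\Psi'|)\,q^{\max(N,m)}\|u_j\|_m\le\tfrac12\|u_j\|_m.$$
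By the chain rule and the mean value theorem, the other terms from the first bracket are bounded by a constant times
$$\sum_{i<m}\big\{|u_j^{(i)}(q_1y)|+|u_j^{(i)}(q_2y)|\big\}.$$
Also, $\|SP-P\|_m$ is bounded in $\delta$. Hence $\|u_{j+1}\|_m\le\frac12\|u_j\|_m+C_m$.

By induction, derivatives of every order are bounded uniformly in $j$ and $\delta$. By the Arzelà–Ascoli theorem, $H_\delta$ is smooth, $H_\delta'(0)=-1$, and $H_\delta\to H_0$ in $C^2[0,Y]$ as $\delta\to0$.

At $\delta=0$, the function $H$ is itself a fixed point. Its Taylor coefficients obey the same recursion as those of $P$, so $\|H-P\|_0<\infty$. The contraction property gives $H_0=H$.

*The equivalent model.* For small $\delta$, the function $1+yH_\delta'(y)$ is therefore positive with negative derivative on $[0,Y]$. Extend it to a smooth function $\tilde E$ on $[0,\infty)$ with the same two properties and with $\int_1^\infty\tilde E(y)\,dy/y<\infty$. A curve with elasticity $\tilde E$ is bounded. A suitable multiple of it is a regular curve $\tilde G$ with $\tilde H=H_\delta$ on $[0,Y]$.

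Put $\tilde F(w)=\tilde H(\tilde A_1w)-\tilde H(\tilde A_2w)$. For small $\delta$ we have $\frac32\tilde A_3z_{\max}\le Y$ and $\tilde F(\frac32z_{\max})>F(z_{\max})$. Hence $\varphi=\tilde F^{-1}\circ F$ maps $[0,z_{\max}]$ smoothly into $[0,\frac32z_{\max}]$, with $\varphi(0)=0$ and $\varphi'>0$.

The definition of $\varphi$ and the fixed-point equation at $y=\tilde A_3\varphi(x)$ show that (5) holds for $t=1,2,3$ with a common function $g$. Set
$$\tilde z=\varphi(z),\qquad \tilde B_t=\frac{A_tB_t}{\tilde A_t},\qquad \tilde\lambda=\frac{G'(0)}{\tilde G'(0)}\,\frac{z}{\varphi(z)}\,e^{g(z)}\,\lambda,$$
where $z/\varphi(z)$ is extended by continuity at $0$. Then $\tilde\lambda$ is continuous and positive, and $\tilde\mu_t=\mu_t$ for every $t$. ∎
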